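\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Smoothed Iteration Complexity of Two-Stage Dual Dynamic Programming with a Nonconvex First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split-horizon dual dynamic programming alternates between a short nonconvex first stage and a long linear second stage. It is known to terminate finitely, with an iteration bound that can be exponential in the horizon. We prove that, when the price of the $n$-dimensional intermediate state carries a random perturbation of size $\sigma$, the unmodified algorithm terminates exactly after an expected number of iterations that is linear in the horizon, for stage data of bounded size and cuts of bounded slope. At tolerance $\epsilon$, the expected count is $O(\sigma^{-n/2}\log(1/\epsilon))$ for an arbitrary first stage solved to approximate global optimality, compared with $\epsilon^{-n/2}$ in the worst case. If the first-stage solver returns arbitrary local minima, the count is $O(\sigma^{-n}\log(1/\epsilon))$ for a class of problems that includes hydro scheduling with bilinear head effects. Lower bounds show that both exponents of $\sigma$, the logarithm, and the linear growth in the horizon are optimal, and that the perturbation cannot be dropped.
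\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{easonal} energy storage is scheduled over horizons that are too long for its nonlinear physics to be optimized directly. Flamm, Eichler, Warrington, and Lygeros \cite{Flamm} keep the nonlinear model for a short first stage, linearize the rest, and couple the two parts by dual dynamic programming (DDP) \cite{Pereira}. Every iteration requires a nonconvex solve, so the number of iterations largely determines the cost of the method.

Theorem 1 of \cite{Flamm} shows that this number is finite, and that local or global optimality of the first-stage solves carries over to the two-stage problem. Its proof counts the dual vertices of the second stage, which can be exponentially many in the horizon. By contrast, the experiments in \cite{Flamm} use at most five cuts on horizons of up to 25 days.

Later work gives worst-case bounds that are polynomial in $1/\epsilon$, where $\epsilon$ is the tolerance. For state dimension $n$, Lan \cite{Lan} obtained order $\epsilon^{-n}$ for convex multistage problems, and Zhang and Sun \cite{Zhang} did so for nonconvex ones. Recent results cover random sampling \cite{Leclere} and remove the dimension from the exponent for convex problems \cite{Barros}. Closest to the present setting are cutting-plane methods for difference-of-convex programs \cite{PiraniUlus}, \cite{Pirani}. There, Pirani \cite{Pirani} bounds the number of global solves by $O(\epsilon^{-d/2})$, where $d\le n$ is an effective dimension of the approximated convex function. These bounds diverge as $\epsilon\to0$, and they concern subproblems that are solved globally.

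Smoothed analysis \cite{Spielman} averages the running time over a small perturbation of an arbitrary instance. It has been applied to low-rank quasi-concave minimization \cite{Kelner} and to rates in continuous optimization \cite{Cortild}. Generic linear perturbations are also known to produce quadratic growth in semialgebraic problems \cite{DIL}. That qualitative fact does not bound the number of cuts uniformly over second stages of growing length.

Here we perturb the price of the intermediate state by a random vector of size $\sigma$ and leave the algorithm unchanged. Theorem \ref{thm:main} retains the conclusions of \cite[Theorem 1]{Flamm} and bounds the expected iteration count by $\sigma^{-n/2}$ for global solves, or $\sigma^{-n}$ for local solves, times a single logarithm. This logarithm is of order at most $\log(1/\epsilon)$, and it remains finite at $\epsilon=0$, where it grows linearly with the horizon (Corollary \ref{cor:horizon}). No nondegeneracy is assumed, and for global solves the first stage need not even be continuous. Theorems \ref{thm:lowglobal} and \ref{thm:lowlocal} give matching lower bounds. The proof combines a classical packing argument \cite{Dudley}, \cite{Bronshtein} with a covering of approximate subdifferentials, which is modeled on cap coverings of convex bodies \cite{Barany}, \cite{Arya}.

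Section II describes the problem and the algorithm. Section III develops the counting argument, and Section IV deduces the iteration bounds. Section V treats hydro systems and smooth first stages. The lower bounds are in Section VI, and Section VII discusses limitations.

\section{Split-Horizon Problem and DDP Algorithm}

\subsection{Problem Formulation}
Let $z$ collect the states and inputs of the first $T_1$ timesteps. Write $\cZ$ for the set of trajectories that satisfy the nonlinear dynamics and constraints, and $F(z)$ for their cost. Integer variables are allowed. The intermediate state is $x=\Pi z\in\R^n$, with $\Pi$ linear, and $X=\Pi\cZ$. The second stage is the linear program (LP)
\begin{equation}\label{eq:lp}
\begin{aligned}
\tilde G(x)=\min\ &\sum_{t=T_1}^{T-1}(c_t^\top\tilde x_t+d_t^\top\tilde u_t)+c_T^\top\tilde x_T\\
\text{s.t. }&\tilde x_{t+1}=A_t\tilde x_t+B_t\tilde u_t,\quad \tilde x_{T_1}=x,\\
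&(\tilde x_t,\tilde u_t)\in P_t,\quad t=T_1,\dots,T-1,
\end{aligned}
\end{equation}
where the $P_t$ are polyhedra and dimensions may vary with $t$.

\begin{assume}\label{as:basic}
The set $\cZ$ is nonempty, $F$ is bounded below on $\cZ$, $X$ has diameter at most $D$, and $\tilde G$ is finite on $X$.
\end{assume}

The dual feasible set of \eqref{eq:lp} does not depend on $x$. At each of its vertices, the dual objective is an affine function $\ell\le\tilde G$ of $x$, called a cut. As in \cite{Flamm}, the LP solver returns an optimal dual vertex, so its cut is tight at the given state. Let $\cV$ be the finite set of cuts that can be returned at points of $X$, and let $L>0$ bound the Euclidean norms of their slopes. Put
\[
G_\cH=\max_{\ell\in\cH}\ell,\qquad G=G_\cV .
\]
Then $G$ is convex and $L$-Lipschitz on $\R^n$, and $G=\tilde G$ on $X$. Every cut in $\cV$ is tight somewhere in $X$, so
\begin{equation}\label{eq:range}
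0\le G(x)-\ell(x)\le 2LD\qquad(x\in X,\ \ell\in\cV).
\end{equation}

For a price $\xi\in\R^n$ on the intermediate state, the two-stage problem is
\begin{equation}\label{eq:problem}
v(\xi)=\inf_{z\in\cZ}\ F(z)+\xi^\top\Pi z+G(\Pi z).
\end{equation}
Any nominal price is included in $F$. The \emph{master problem} is \eqref{eq:problem} with $G_\cH$ in place of $G$.

\subsection{DDP Algorithm}
Algorithm \ref{alg} is the method of \cite{Flamm} with a tolerance $\epsilon\ge0$. The original method has $\epsilon=0$.

\begin{algorithm}
\caption{Split-horizon DDP}\label{alg}
\begin{enumerate}
\item Choose any $z^1\in\cZ$. Set $\cH=\emptyset$ and $k=1$.
\item Solve \eqref{eq:lp} at $x^k=\Pi z^k$, obtaining a cut $\ell_k$.
\item Compute the gap $\gamma_k=G(x^k)-G_\cH(x^k)$, with $\gamma_1=\infty$. If $\gamma_k\le\epsilon$, return $z^k$ and the LP solution.
\item Add $\ell_k$ to $\cH$. Call the first-stage solver on the master problem to obtain $z^{k+1}\in\cZ$. Increase $k$ and go to step 2.
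\end{enumerate}
\end{algorithm}

Let $N(\xi)$ be the largest final value of $k$ over all runs allowed by the stated requirements on the solvers. The solvers may therefore know $\xi$ and act adversarially. Expectations of $N$ are upper integrals, since we bound $N$ by a Borel function.

\subsection{Condition Number of the Second Stage}
Identify affine functions on $\R^n$ with their coefficient vectors. Let $K=\conv\cV\subset\R^{n+1}$ and $d=\dim K$. A \emph{slack} of a facet of $K$ is an affine function $h$ on $\aff K$ that vanishes on the facet and is positive on the rest of $K$. Define
\[
\chi=\max_{h}\ \frac{\max_{\ell\in\cV}h(\ell)}{\min\{h(\ell):\ell\in\cV,\ h(\ell)>0\}},
\]
where $h$ ranges over the slacks. This is an affine-invariant relative of the vertex-facet distance of \cite{Beck}. If $d=0$, then $N\le2$ and we set $\chi=1$; we assume $d\ge1$ from now on. Our bounds involve
\[
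\Lambda(s)=\log_2\bigl(2+\min\{\chi,\ sD/\epsilon\}\bigr),
\]
where the minimum is $\chi$ if $\epsilon=0$. The symbol $C_n$ denotes positive constants that depend only on $n$ and may change between occurrences.

\section{Bound on Near-Critical Iterations}

\subsection{Packing Bound}
The first lemma is the argument of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{Bronshtein}, in the sequential form familiar from adaptive polyhedral approximation \cite{Kamenev}.

\begin{lemma}\label{lem:pack}
Let $y_1,\dots,y_m\in\R^{n+1}$ and $H\ge1$. Suppose affine functions $\varphi_1,\dots,\varphi_m$ satisfy $0\le\varphi_k(y_j)\le H$ for all $j,k$, $\varphi_k(y_k)=0$, and $\varphi_k(y_j)\ge1$ for $j<k$. Then $m\le C_nH^{n/2}$.
\end{lemma}

\begin{proof}
Assume $m\ge2$ and work in the affine hull of $P=\conv\{y_j\}$, of dimension $q\le n+1$. John's theorem \cite{John} states that a convex body in $\R^q$ contains an ellipsoid whose $q$-fold dilate about its center contains the body. We may thus assume $\mathbb B\subset P\subset q\mathbb B$, with $\mathbb B$ the unit ball.

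For $k\ge2$ we have $0<\|\nabla\varphi_k\|\le H/2$, and $a_k=-\nabla\varphi_k/\|\nabla\varphi_k\|$ is an outer normal of $P$ at $y_k$. For $2\le j<k$, we get $a_k^\top(y_k-y_j)\ge2/H$ and $a_j^\top(y_j-y_k)\ge0$. Hence
\[
\|(y_k+a_k)-(y_j+a_j)\|^2\ge4(y_k-y_j)^\top(a_k-a_j)\ge 8/H .
\]
The balls of radius $s=H^{-1/2}/2$ about the points $y_k+a_k$ are therefore disjoint. They lie in the shell $\{y:|\dist(y,P)-1|\le s\}$. By monotonicity of surface area for convex bodies, the volume of this shell is at most $2s$ times the surface area of $(q+2)\mathbb B$. Thus $m-1\le C_ns^{1-q}$.
\end{proof}

With $\varphi_k(\ell)=(G(x^k)-\ell(x^k))/\epsilon$, the lemma recovers the worst-case order $\epsilon^{-n/2}$. To do better, we divide the iterations into groups in which $H$ does not depend on $\epsilon$, and show that a typical price activates few groups.

\subsection{Comparison of Approximate Subdifferentials}
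For convex $f:\R^n\to\R$, let $\partial_\delta f(x)$ be the set of slopes of affine functions $\ell\le f$ with $f(x)-\ell(x)\le\delta$. For the rest of this section, fix $\rho>0$ and convex $\rho$-Lipschitz functions $\Phi_1,\Phi_2$ on $\R^n$. Set
\[
\theta=\min\{1,\rho/L\},\qquad \Psi=\Phi_1+\Phi_2+\theta G+\rho\|\cdot\| .
\]

A \emph{pair} is $e=(x,\delta)$, where $x\in X$ and $\delta$ is an integer power of two with $\epsilon<\delta\le8LD$. The set $W_e=\partial_\delta\Psi(x)$ is compact, convex, and contained in $4\rho\mathbb B$. It has interior points, because it contains a translate of
\[
\partial_\delta(\rho\|\cdot\|)(x)=\{p\in\rho\mathbb B: p^\top x\ge\rho\|x\|-\delta\}.
\]
By John's theorem, choose a point $w_e$ and an ellipsoid $E_e$ centered at the origin with
\[
w_e+E_e\subset W_e\subset w_e+nE_e .
\]
Call $O_e=w_e+\frac12E_e$ the \emph{core} of $e$. In the space of cuts, define
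\[
\varphi_e(\ell)=\frac{\theta}{\delta}\bigl(G(x)-\ell(x)\bigr),\quad Q_e^t=\{\ell\in K:\varphi_e(\ell)\le t\}.
\]
The function $\varphi_e$ is affine, is nonnegative on $K$, and vanishes at every cut that is tight at $x$. Put $\kappa=8n+2$.

\begin{lemma}\label{lem:forward}
Let $e=(x,\delta)$ and $e'=(x',\delta')$ satisfy $\delta'\le\delta$ and $O_e\cap O_{e'}\ne\emptyset$. Then $Q_{e'}^1\subset Q_e^\kappa$, and $\partial_{\delta'}\Phi_i(x')\subset\partial_{\kappa\delta}\Phi_i(x)$ for $i=1,2$.
\end{lemma}

\begin{proof}
Take $r$ in both cores and let $y=x-x'$. Since $r\in W_e$,
\begin{equation}\label{eq:r}
\Psi(x)-\Psi(x')\le r^\top y+\delta .
\end{equation}
For $w,w'\in W_{e'}$, the point $p=r+(w-w')/(4n)$ lies in $w_{e'}+E_{e'}\subset W_{e'}$. Therefore
\[
p^\top y\le\Psi(x)-\Psi(x')+\delta'\le r^\top y+2\delta,
\]
so $(w-w')^\top y\le8n\delta$. As $r\in W_{e'}$, \eqref{eq:r} now gives
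\begin{equation}\label{eq:breg}
\Psi(x)-\Psi(x')-w^\top y\le(8n+1)\delta\qquad(w\in W_{e'}).
\end{equation}

Let $f\in\{\Phi_1,\Phi_2,\theta G\}$. Let $\ell\le f$ be affine, with slope $a$ and $f(x')-\ell(x')\le\delta'$. The function $\Psi-f$ is convex; let $s$ be a subgradient of it at $x'$. Then $a+s\in W_{e'}$. Subtracting the subgradient inequality for $s$ from \eqref{eq:breg} yields $f(x)-f(x')-a^\top y\le(8n+1)\delta$. Hence $f(x)-\ell(x)\le\kappa\delta$, which proves all three inclusions.
\end{proof}

We also need a converse inclusion, even when $\delta'$ is much smaller than $\delta$. For this purpose we classify pairs by a volume. Set
\begin{gather*}
\lambda=2(n+1)\kappa^{n+1},\qquad M=1+\min\{\chi,\theta LD/\epsilon\},\\
\tau=1/(2\lambda M),
\end{gather*}
and let $K_0=K-\ell^\circ$ for some fixed $\ell^\circ\in K$. The \emph{class} of $e$ is the integer
\[
\lfloor\log_2\vol_d(Q_e^1+\tau K_0)\rfloor .
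\]
This volume lies between $\tau^d\vol_dK$ and $(1+\tau)^d\vol_dK$. The number of classes is therefore at most
\begin{equation}\label{eq:classes}
2+d\log_2(1+1/\tau)\le C_n\Lambda(\theta L).
\end{equation}
It is finite also for $\epsilon=0$, when $\delta$ takes infinitely many values.

\begin{lemma}\label{lem:reverse}
If $e$ and $e'$ have the same class and $Q_{e'}^1\subset Q_e^\kappa$, then $\varphi_{e'}(\ell)\le2(n+1)\lambda$ for every $\ell\in\cV\cap Q_e^\kappa$.
\end{lemma}

\begin{proof}
Let $U=Q_{e'}^1+\tau K_0$ and $V=Q_e^\kappa+\tau K_0$, so that $U\subset V$. The homothety of ratio $1/\kappa$ about a zero of $\varphi_e$ in $K$ maps $V$ into $Q_e^1+\tau K_0$. Since the classes agree, $\vol_dV\le2\kappa^d\vol_dU$.

Fix a direction in $\aff K$. Let $b_U,b_V$ be the widths of $U,V$ in this direction, and let $S$ be the largest $(d-1)$-volume of a section of $V$ orthogonal to it. Then $\vol_dU\le b_US$. Taking two cones over the largest section gives $\vol_dV\ge b_VS/d$. Hence $b_V\le\lambda b_U$.

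Let $\ell'\in\cV$ be tight at $x'$. Let $h$ be any affine function with $0\le h\le\varphi_{e'}$ on $K$, so $h(\ell')=0$. The oscillation of $h$ on $U$ is at most $1+\tau\max_Kh$. As $\ell,\ell'\in V$, the width comparison gives
\begin{equation}\label{eq:h}
h(\ell)\le\lambda+\frac{\max_Kh}{2M}.
\end{equation}

If $\epsilon>0$ and $M\ge\theta LD/\epsilon$, take $h=\varphi_{e'}$. By \eqref{eq:range} and $\delta'>\epsilon$ we have $\max_Kh\le2M$, so $\varphi_{e'}(\ell)\le\lambda+1$.

Otherwise $M\ge\chi$. The function $\varphi_{e'}$ attains its minimum $0$ over $K$ at $\ell'$. By Farkas' lemma and Carath\'eodory's theorem for cones, it is on $\aff K$ a sum of at most $d$ slacks $h_i$ of facets through $\ell'$. Each of them satisfies \eqref{eq:h}. If $h_i(\ell)>0$, then $\max_Kh_i\le\chi h_i(\ell)$ because $\ell\in\cV$, and so $h_i(\ell)\le2\lambda$. Summing over $i$ completes the proof.
\end{proof}

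\subsection{Counting the Iterations}
Call an iteration $k\ge2$ \emph{near-critical for $\xi$} if $\gamma_k>\epsilon$ and
\begin{equation}\label{eq:crit}
-\xi\in\partial_{2\gamma_k}\Phi_1(x^k)-\partial_{2\gamma_k}\Phi_2(x^k).
\end{equation}

\begin{lemma}\label{lem:count}
There is a Borel function $\nu:\R^n\to[0,\infty]$ such that every run of Algorithm \ref{alg} has at most $\nu(\xi)$ iterations that are near-critical for $\xi$, and
\[
\int_{\R^n}\nu(\xi)\,d\xi\le C_n\,\rho^n\,\theta^{-n/2}\,\Lambda(\theta L).
\]
\end{lemma}

\begin{proof}
We first select pairs as in Vitali's covering lemma, independently of $\xi$ and of the run. In each class, go through the values of $\delta$ in decreasing order. At each value, select a maximal family of pairs whose cores are disjoint from one another and from those already selected in that class. Cores have interior points, so the set $\mathcal E$ of all selected pairs is countable. By \eqref{eq:classes},
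\begin{equation}\label{eq:cores}
\sum_{e\in\mathcal E}\vol O_e\le C_n\rho^n\Lambda(\theta L).
\end{equation}
By maximality, every pair $e'$ can be assigned to some $e\in\mathcal E$ of the same class with $\delta\ge\delta'$ and $O_e\cap O_{e'}\ne\emptyset$.

For $e=(x,\delta)\in\mathcal E$, define the compact set
\[
S_e=\partial_{\kappa\delta}\Phi_1(x)-\partial_{\kappa\delta}\Phi_2(x).
\]
Choose subgradients at $x$ of the four summands of $\Psi$. Let $s_1,s_2$ be those of $\Phi_1,\Phi_2$, and let $s$ be the sum of all four. If $a\in\partial_{\kappa\delta}\Phi_i(x)$, then $s_i+(a-s_i)/\kappa\in\partial_\delta\Phi_i(x)$, and so $s+(a-s_i)/\kappa\in W_e$. Thus $S_e\subset s_1-s_2+2n\kappa E_e$, which gives
\begin{equation}\label{eq:S}
\vol S_e\le(4n\kappa)^n\vol O_e .
\end{equation}

Now fix $\xi$ and a run. To each near-critical iteration $k$ attach the pair $e_k=(x^k,\delta_k)$ with $2\gamma_k\le\delta_k<4\gamma_k$. This is a valid pair by \eqref{eq:range}. Consider the iterations whose pairs are assigned to one $e\in\mathcal E$. If there are any, then $-\xi\in S_e$ by \eqref{eq:crit} and Lemma \ref{lem:forward}. The same lemma puts all their cuts in $Q_e^\kappa$. For any two of them, $j$ and $k$, Lemma \ref{lem:reverse} then gives
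\[
0\le\varphi_{e_k}(\ell_j)\le2(n+1)\lambda .
\]
Moreover, $\varphi_{e_k}(\ell_k)=0$. If $j<k$, then $\ell_j\in\cH$ at iteration $k$, so $\varphi_{e_k}(\ell_j)\ge\theta\gamma_k/\delta_k\ge\theta/4$. Lemma \ref{lem:pack}, applied to the functions $4\varphi_{e_k}/\theta$, bounds the number of these iterations by $C_n\theta^{-n/2}$. We may therefore take
\[
\nu(\xi)=C_n\theta^{-n/2}\sum_{e\in\mathcal E}\mathbf 1[-\xi\in S_e],
\]
and the integral bound follows from \eqref{eq:cores} and \eqref{eq:S}.
\end{proof}

\section{Iteration Bound for Split-Horizon DDP}
For local solves, some structure is needed in the first stage. If $\cZ$ is a fine discrete grid, for example, then every feasible point is a local minimum, whatever the price. We use the following stationarity condition, which Section V verifies for two classes of problems.

\begin{assume}\label{as:local}
There are convex $R$-Lipschitz functions $F_i^+,F_i^-$ on $\R^n$, $i=1,\dots,\Delta$, with the following property. Whenever step 4 is called with $\|\xi\|\le\sigma$, the returned state $x$ satisfies, for some $i$,
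\[
-\xi\in\partial G_\cH(x)+\partial F_i^+(x)-\partial F_i^-(x).
\]
\end{assume}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:basic}, Algorithm \ref{alg} terminates for every $\xi$ and returns a feasible solution. Let $\xi$ be uniformly distributed on $\sigma\mathbb B$, where $\sigma>0$.
\begin{itemize}
\item[(a)] If Assumption \ref{as:local} holds, then
\[
\mathbb E\,N(\xi)\le C_n\,\Delta\Bigl(1+\frac{L+R}{\sigma}\Bigr)^{n}\Lambda(L).
\]
If $\epsilon=0$ and step 4 returns local minima, then the output is locally optimal for \eqref{eq:problem}.
\item[(b)] If each $z^k$, $k\ge2$, solves its master problem to within $\max\{\epsilon,\gamma_k\}$ of the global optimum, then the output is $2\epsilon$-optimal for \eqref{eq:problem} and, with no further condition on the first stage,
\[
\mathbb E\,N(\xi)\le C_n\Bigl(1+\frac L\sigma\Bigr)^{n/2}\Lambda(\sigma).
\]
\end{itemize}
\end{theorem}

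\begin{proof}
Termination and optimality follow as in \cite{Flamm}. If $\gamma_k>0$, then $\ell_k\notin\cH$, so $N\le|\cV|+1$. The master objective is nowhere above the true objective, and it is within $\epsilon$ of it at the output. This gives both optimality claims. It remains to count the iterations other than the first and the last. Each of them has $\epsilon<\gamma_k<\infty$.

\textit{Proof of (a).} Since $G_\cH\le G$, we have $\partial G_\cH(x^k)\subset\partial_{\gamma_k}G(x^k)$. By Assumption \ref{as:local}, \eqref{eq:crit} therefore holds with $\Phi_1=G+F_i^+$ and $\Phi_2=F_i^-$ for some $i$. Apply Lemma \ref{lem:count} for each $i$, with $\rho=L+R$ and $\theta=1$, to obtain $N\le2+\sum_i\nu_i$ on $\sigma\mathbb B$. Integrating and dividing by $\vol(\sigma\mathbb B)$ proves the bound.

\textit{Proof of (b).} The function $v$ is bounded on $\sigma\mathbb B$, so
\[
\Phi_1(x)=\sup_{\|\eta\|\le\sigma}\bigl(v(\eta)-\eta^\top x\bigr)
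\]
is convex and $\sigma$-Lipschitz. By \eqref{eq:problem}, $\Phi_1(\Pi z)\le F(z)+G(\Pi z)$ on $\cZ$. The optimal master value is at most $v(\xi)$, and hence
\[
\Phi_1(x^k)\le F(z^k)+G(x^k)\le v(\xi)-\xi^\top x^k+2\gamma_k .
\]
The affine function $x\mapsto v(\xi)-\xi^\top x$ lies below $\Phi_1$, so $-\xi\in\partial_{2\gamma_k}\Phi_1(x^k)$. This is \eqref{eq:crit} with $\Phi_2=0$. Apply Lemma \ref{lem:count} with $\rho=\sigma$, for which $\theta^{-1}\le1+L/\sigma$ and $\theta L\le\sigma$, and divide by $\vol(\sigma\mathbb B)$.
\end{proof}

By Markov's inequality, on every instance the fraction of prices in $\sigma\mathbb B$ for which some run exceeds $t$ times the bound is at most $1/t$. For $\epsilon>0$ and given $L$, the bounds are uniform in the horizon. For exact termination we obtain the following.

\begin{corollary}\label{cor:horizon}
Fix $n$, and suppose that each timestep of \eqref{eq:lp} has a bounded number of variables and constraints, with rational data of bounded bit length. Then $\log\chi=O(T-T_1)$. For $\epsilon=0$, the bounds of Theorem \ref{thm:main} become
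\begin{align*}
\text{(a)}\quad&O\bigl(\Delta\,(1+(L+R)/\sigma)^{n}\,(T-T_1)\bigr),\\
\text{(b)}\quad&O\bigl((1+L/\sigma)^{n/2}\,(T-T_1)\bigr).
\end{align*}
\end{corollary}

\begin{proof}
Let $m=T-T_1$. After clearing a bounded common denominator, the dual constraint matrix has order $O(m)$, with boundedly many bounded integer entries in each column. By Cramer's rule and Hadamard's inequality, the coordinates of a dual vertex have numerators and a common denominator of size $2^{O(m)}$. The same then holds for the coefficients of its cut.

Choose $d$ coordinates that parametrize $\aff K$. Up to scaling, a slack evaluated at $\ell\in\cV$ is the determinant with rows $(1,\ell)$ and $(1,\ell_i)$, where $\ell_1,\dots,\ell_d\in\cV$ affinely span the facet. This determinant has order at most $n+2$. Its absolute value is thus either zero or between $2^{-O(m)}$ and $2^{O(m)}$.
\end{proof}

\section{Hydro Systems and Smooth First Stages}
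We use one elementary operation. If a proper convex function has a subgradient of norm at most $R$, its \emph{truncation} is the supremum of its affine minorants with slope of norm at most $R$. The truncation is finite and $R$-Lipschitz on $\R^n$, and at each point it keeps all subgradients of norm at most $R$.

\subsection{Quadratic First Stages}

\begin{lemma}\label{lem:qp}
Suppose $\cZ$ is a finite union of polytopes, $F$ is quadratic on each of them, and step 4 returns local minima. Then Assumption \ref{as:local} holds with $R=3(L+\sigma)$ and with $\Delta$ at most the total number of faces of the polytopes.
\end{lemma}

\begin{proof}
The returned point $z$ lies in the relative interior of a face $P$ of one of the polytopes. Extend $F$ from that polytope as a quadratic. Local optimality gives $p\in\partial G_\cH(\Pi z)$ such that $q=-\xi-p$ satisfies
\begin{equation}\label{eq:kkt}
\nabla F(z)-\Pi^\top q\perp P-P .
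\end{equation}
Here $\|q\|\le r$, where $r=L+\sigma$.

The points $(\Pi z,q)$ with $z\in\aff P$ and \eqref{eq:kkt} form an affine space $\mathcal A$, which depends on neither $\xi$ nor $\cH$. Since $\nabla^2F$ is symmetric, any two directions $(y,\eta)$ and $(y',\eta')$ of $\mathcal A$ satisfy $\eta^\top y'=\eta'^\top y$. Let $Y$ be the subspace of all first components $y$. The identity shows that the projection of $\eta$ onto $Y$ equals $Sy$, for a symmetric linear map $S$ on $Y$. Write $S=S_+-S_-$, with $S_\pm$ positive semidefinite and with orthogonal ranges.

Fix $(x^\circ,q^\circ)\in\mathcal A$ with $\|q^\circ\|\le r$; faces without such a point never occur. For any $(x,q)\in\mathcal A$ with $\|q\|\le r$, put $y=x-x^\circ$. Then
\[
q-q^\circ=(S_+y+w)-S_-y\quad\text{for some }w\perp Y .
\]
The two terms are orthogonal, so each has norm at most $2r$. Consider the convex functions $q^{\circ\top}x+\frac12y^\top S_+y$ and $\frac12y^\top S_-y$ on $x^\circ+Y$, extended by $+\infty$. At $x$ they have the subgradients $q^\circ+S_+y+w$ and $S_-y$, whose difference is $q$. Their truncations at $3r$ serve as $F_i^+$ and $F_i^-$ for the face $P$.
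\end{proof}

In the reservoir model of \cite{Flamm}, the first stage has linear water balances, box constraints, and a cost that is bilinear in flows and levels. Lemma \ref{lem:qp} applies, with $n$ the number of reservoirs and $\Delta$ determined by the first stage alone. The vector $\xi$ perturbs the value of stored water at time $T_1$, and $L$ bounds the marginal water values of the LP. With data of fixed precision, an exact local optimum is reached after
\[
O\bigl(\Delta\,(1+L/\sigma)^n\,(T-T_1)\bigr)
\]
iterations in expectation, whichever local minima the solver selects.

\subsection{Smooth First Stages}
Smooth nonlinear dynamics are covered if all first-stage variables are priced. We then take $\Pi=I$, so that $n=\dim z$.

\begin{lemma}
Let $\Pi=I$ and let $\cZ=\{z:\psi_j(z)\le0,\ j=1,\dots,J\}$ be bounded, with $F$ and all $\psi_j$ twice continuously differentiable on $\R^n$. Suppose step 4 returns Karush--Kuhn--Tucker points whose multipliers $\mu_j$ for these constraints sum to at most $\bar\mu>0$. Then Assumption \ref{as:local} holds with $\Delta=1$ and with $R$ depending only on the first stage and $\bar\mu$.
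\end{lemma}

\begin{proof}
Put $\psi_0=0$. Choose $\beta\ge0$ so that all functions $F+\bar\mu\psi_j+\beta\|\cdot\|^2$, $0\le j\le J$, are convex on an open ball containing $\cZ$. Let $F^+$ be their maximum on this ball, and let $F^-=\beta\|\cdot\|^2$. At a returned point $z$, the vector $\nabla F(z)+\sum_j\mu_j\nabla\psi_j(z)+2\beta z$ is a convex combination of gradients of active pieces of $F^+$. It is therefore a subgradient of $F^+$. This vector and $2\beta z$ are bounded uniformly over $\cZ$, so truncation gives the claim.
\end{proof}

\section{Lower Bounds}

\subsection{Test Problems}
We build second stages from the folding approximation of the square \cite{Yarotsky}; see also \cite{BenTal}. For convex $2$-Lipschitz $g:\R\to\R$, define
\[
(\cR g)(x)=\min_{u\ge|x|}\bigl[u-\tfrac14+\tfrac14g(2u-1)\bigr].
\]
The bracket is convex in $u$ with slopes in $[0,2]$. The minimum is thus attained at $u=|x|$, and $\cR g$ is again convex and $2$-Lipschitz. With $y=2|x|-1$ we have $(\cR g)(x)-x^2=(g(y)-y^2)/4$.

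Let $Z_j$ be the set of odd multiples of $2^{-j}$ in $[-1,1]$. For even $g$, $|x|\le1$, and $j\ge1$, induction gives
\begin{equation}\label{eq:fold}
(\cR^jg)(x)-x^2=4^{-j}(g(y)-y^2),\quad y=2^j\dist(x,Z_j).
\end{equation}
In particular, $q_m=\cR^m0$ satisfies $0\le x^2-q_m(x)\le4^{-m}$ on $[-1,1]$. Induction on the definition of $\cR$ also gives $q_m(x)=\max_{s\in Z_m}(2sx-s^2)$ on all of $\R$.

Each application of $\cR$ is one timestep of an LP. After scaling the variables at step $t$ by $w_t=4^{-t}$, this step has cost $u_t-w_t/4$, constraint $|x_t|\le u_t$, and dynamics
\[
x_{t+1}=u_t/2-w_t/4,\qquad w_{t+1}=w_t/4 .
\]
Here $w_0$ is an input constrained to equal $1$. The second stages below run such recursions in parallel. They meet the conditions of Corollary \ref{cor:horizon}, with $L=2\sqrt n$.

\subsection{Global First-Stage Solves}
Under the hypothesis of Theorem \ref{thm:main}(b), the final master problem has optimal value at least $v(\xi)-2\epsilon$. We bound the size of every set of cuts with this property, so the result applies to any rule for generating cuts. The count is akin to the cluster effect in branch-and-bound \cite{Du}.

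\begin{theorem}\label{thm:lowglobal}
Let $\cZ=X=[-1,1]^n$, $F(x)=-(1-\sigma)\|x\|^2$, and $\tilde G(x)=\sum_iq_m(x_i)$, so that $T-T_1=m$. Let $\|\xi\|\le\sigma$ and $\zeta=2\epsilon+n4^{-m}$. Let $\cH$ be a finite set of affine minorants of $\tilde G$ on $X$ whose master value is at least $v(\xi)-2\epsilon$.
\begin{itemize}
\item[(a)] If $\sigma=0$, then $|\cH|\ge\zeta^{-n/2}$.
\item[(b)] If $0<\sigma\le1/32$, then $|\cH|\ge\frac n2(32\sigma)^{-n/2}\ln\frac{\sigma}{4\zeta}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bar x=-\xi/(2\sigma)$, or $\bar x=0$ if $\sigma=0$. Then $v(\xi)\ge-\sigma\|\bar x\|^2-n4^{-m}$. Every $x\in X$ is therefore \emph{served} by some $\ell\in\cH$, in the sense that
\[
\phi_\ell(x):=\|x\|^2-\ell(x)\le\sigma\|x-\bar x\|^2+\zeta .
\]
Since $\phi_\ell\ge0$ at the midpoint of any $x,y\in X$,
\begin{equation}\label{eq:mid}
\|x-y\|^2\le2\phi_\ell(x)+2\phi_\ell(y).
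\end{equation}

\textit{Proof of (a).} By \eqref{eq:mid}, the points served by one cut lie in a cube of side $2\sqrt\zeta$. These cubes cover $X$.

\textit{Proof of (b).} Assume $4\zeta<\sigma$, since otherwise there is nothing to prove. The annulus $\sqrt{\zeta/\sigma}\le\|x-\bar x\|\le1/2$ lies in $X$. Under the density $\|x-\bar x\|^{-n}/\vol\mathbb B$, its mass is $\frac n2\ln\frac\sigma{4\zeta}$. Consider the part of it served by one cut, and let $r$ be the largest distance from $\bar x$ in that part. By \eqref{eq:mid}, the part has diameter at most $\sqrt{8\sigma}\,r\le r/2$. It thus stays at distance at least $r/2$ from $\bar x$, and its mass is at most $(32\sigma)^{n/2}$.
\end{proof}

By (a), exact termination without perturbation can require $2^{T-T_1}$ cuts, even for $n=1$. By (b), Theorem \ref{thm:main}(b) is tight up to a factor depending only on $n$, whenever $\epsilon\le\sigma/32$ and $2^m\ge8n/\sigma$. In this range both bounds have order $\sigma^{-n/2}\min\{m,\log(\sigma/\epsilon)\}$.

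\subsection{Local First-Stage Solves}

\begin{theorem}\label{thm:lowlocal}
Let $\cZ=X=[-\frac14,\frac14]^n$ and $F(x)=-\|x\|^2$. Let $\sigma>0$ be sufficiently small in terms of $n$, and suppose $\zeta=\epsilon+3n2^{-m}\le\sigma^2$. There is a second stage as in Corollary \ref{cor:horizon}, of length $O(m)$ and with $L=2\sqrt n$, with the following property. For every $\|\xi\|\le\sigma$, some choice of exact local minima in step 4 forces at least
\[
C_n^{-1}\sigma^{-n}\log(\sigma^2/\zeta)
\]
iterations.
\end{theorem}

\begin{proof}
We construct an objective with about $\sigma^{-n}$ shallow wells. The solver first exposes all of them and then refines each one.

\textit{Construction.} Let $\alpha<1/64$ be a power of two, depending only on $n$ and fixed below. Choose $h=2^{-j}$ with $4\sigma/\alpha\le h<8\sigma/\alpha$. Then $1\le j\le m$ for small $\sigma$. Let $g(y)=q_m(2y)/2$ and
\[
\tilde G(x)=\sum_i\bigl[(1-\alpha)q_m(x_i)+\alpha(\cR^jg)(x_i)\bigr].
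\]
On $[-1,1]$, the function $g$ lies below and within $3\cdot2^{-m}$ of $\hat g(y)=\max_{|s|\le1}(2sy-s^2/2)$. The latter equals $2y^2$ for $|y|\le\frac12$ and $2|y|-\frac12$ otherwise. Define
\[
w(t)=h^2(\hat g(y)-y^2),\qquad y=\dist(t,Z_j)/h,
\]
and $\hat G(x)=\|x\|^2+\alpha\sum_iw(x_i)$. By \eqref{eq:fold}, $0\le\hat G-\tilde G\le\zeta_0$ on $[-1,1]^n$, where $\zeta_0=3n2^{-m}$.

The function $w$ is continuously differentiable, with $|w'|\le h$ and $|w''|\le2$ almost everywhere. Hence, within $[-1,1]^n$,
\begin{equation}\label{eq:second}
\|y\|^2\le\hat G(x+y)+\hat G(x-y)-2\hat G(x)\le3\|y\|^2 .
\end{equation}
The function $\tilde G-\ell_k$ is nonnegative and vanishes at $x^k$. Using \eqref{eq:second} with center $(x+x^k)/2$, and then with center $x^k$, gives for $x\in X$
\begin{equation}\label{eq:two}
\begin{aligned}
\tilde G(x)-\ell_k(x)&\ge\tfrac14\|x-x^k\|^2-2\zeta_0,\\
\tilde G(x)-\ell_k(x)&\le3\|x-x^k\|^2+2\zeta_0 .
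\end{aligned}
\end{equation}
Write $J_\cH$ for the master objective and $\gamma=\tilde G-G_\cH$. The function $J(x)=\alpha\sum_iw(x_i)+\xi^\top x$ is $9\sqrt n\sigma$-Lipschitz, and
\begin{equation}\label{eq:J}
J-\gamma-\zeta_0\le J_\cH\le J-\gamma .
\end{equation}

\textit{First phase.} Let $r^2=\max_X\gamma$, attained at $\bar x$. This quantity does not increase during the run. We claim that there is $A\ge3$, depending only on $n$, such that while $r\ge A\sigma$ the solver can return a local minimum with gap at least $r^2/2>\epsilon$.

Suppose this has been done so far. Since $\zeta_0\le r^2/9$, the upper bound in \eqref{eq:two} shows that the previous iterates are at least $r/4$ apart. By the lower bound, a cut that attains $G_\cH$ at a point of $X$ within distance $r$ of $\bar x$ was generated within distance $4r$ of $\bar x$. There are at most $33^n$ such cuts. Consequently, the cells $\{x\in X:\ell(x)=G_\cH(x)\}$ have in total at most $V_n$ vertices within distance $r$ of $\bar x$, where $V_n\ge1$ depends only on $n$.

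Build a path from $\bar x$ as follows. If its current endpoint $x$ is not a local minimum of $J_\cH$, then it is not a local minimum on some cell containing it. On this cell, $J_\cH$ is an affine function minus $\|\cdot\|^2$. Some vertex $x'\ne x$ of the cell gives a nonpositive directional derivative at $x$, since otherwise $x$ would be a local minimum on the cell. Extend the path to $x'$. Along this segment,
\[
J_\cH(y)\le J_\cH(x)-\|y-x\|^2 .
\]
No vertex is repeated, so the path ends at a local minimum.

If the path reached distance $r$ from $\bar x$, it would first do so within $V_n+1$ segments. By the Cauchy--Schwarz inequality, $J_\cH$ would by then have dropped by at least $r^2/(V_n+1)$. However, for $y\in X$ with $\|y-\bar x\|\le r$, \eqref{eq:J} gives
\begin{equation}\label{eq:drop}
J_\cH(y)-J_\cH(\bar x)\ge r^2-\gamma(y)-(9\sqrt n\sigma r+\sigma^2).
\end{equation}
Choose $A$ so that the term in parentheses is less than $r^2/(V_n+1)$ for $r\ge A\sigma$. Since $\gamma(y)\le r^2$, the path stays within distance $r$. At its endpoint the left side of \eqref{eq:drop} is nonpositive, so the gap there is at least $r^2/2$. This proves the claim. As $\cV$ is finite, the run reaches $r<A\sigma$ without terminating.

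\textit{Second phase.} The constant $A$ does not depend on $\alpha$, so we may require $\alpha<1/(A^2+1)$. Consider the points $s\in Z_j^n$ with $s+[-h/2,h/2]^n\subset X$. For small $\sigma$, there are at least $C_n^{-1}\sigma^{-n}$ of them. Put $x_s=s-\xi/(2\alpha)$, and let $B_s$ be the closed ball of radius $h/4$ about $x_s$. Since $\|x_s-s\|\le h/8$, this ball lies in the cube about $s$, where
\[
J(x)=J(x_s)+\alpha\|x-x_s\|^2 .
\]
We have $\alpha h^2/16\ge\sigma^2/\alpha>r^2+\zeta_0$. By \eqref{eq:J}, every minimizer of $J_\cH$ over $B_s$ is thus interior, and so it is a local minimum of the master problem. The solver returns such a point with gap greater than $\epsilon$ for as long as one exists.

When none is left, \eqref{eq:J} gives $J_\cH\ge J(x_s)-\zeta$ on each $B_s$. Equivalently,
\[
\hat G(x)-G_\cH(x)\le\alpha\|x-x_s\|^2+\zeta\qquad(x\in B_s).
\]
Fix a unit vector $a$. Take the test points $x_s+r_ia$, where $r_i=2^{-i}h/4$, $i\ge0$, and $\alpha r_i^2\ge\zeta$. There are at least $\frac12\log_2(\sigma^2/\zeta)$ of them for each $s$. At each one, some $\ell\in\cH$ has $\hat G-\ell\le2\alpha r_i^2$. Suppose two test points $x,y$ share a cut, and let $r_i$ be the larger of their radii. As $\hat G\ge\ell$, \eqref{eq:second} gives $\|x-y\|^2/4\le4\alpha r_i^2$, so $\|x-y\|<r_i/2$. But distinct test points are at least $r_i/2$ apart. Each test point therefore needs its own cut.
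\end{proof}

For this first stage, Lemma \ref{lem:qp} gives $\Delta\le3^n$. If $\zeta\le\sigma^3$, then Theorems \ref{thm:main}(a) and \ref{thm:lowlocal} both have order $\sigma^{-n}\min\{m,\log(1/\epsilon)\}$.

\section{Conclusion}
On average over a small ball of prices, split-horizon DDP needs a number of iterations that is logarithmic in the accuracy and, for exact termination, linear in the horizon. The corresponding worst-case counts are polynomial and exponential. The dependence on the perturbation is $\sigma^{-n/2}$ for global solves and $\sigma^{-n}$ for local solves, and both exponents are attained.

The guarantees concern the perturbed problem, and Theorem \ref{thm:lowglobal}(a) shows that they cannot hold at every individual price. They are intended for few coupling states, since the proof gives $C_n=(n+1)^{O(n^2)}$. We do not claim that this constant is optimal, nor the factor $\Delta$, which can be exponential in $T_1$. We also leave open the case of noise in the spot prices alone, which multiply the bilinear terms of the hydro model.

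\end{document}
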